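# A SHORT PROOF OF WASSERSTEIN CONVERGENCE FOR THE GIBBS SAMPLER IN GREY-SCALE IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs (2004) gave an explicit bound on the Wasserstein convergence time of the random scan Gibbs sampler for an image of $N$ pixels with values in $[0,1]$, a quadratic pairwise-difference prior and independent normal noise. The bound is $O(N\log N)$ when the model parameters, the largest neighborhood size and the tolerance are fixed. We give a short, self-contained proof of her theorem, with the same constants and for every neighborhood structure. Its only analytic step is to write the odds of a truncated normal distribution function as a ratio of two integrals. This ratio shows at sight that a quantile moves no farther than the centre of the distribution does. A standard pixel-by-pixel recursion finishes the proof. The same recursion recovers her bounds for binary images, which require a sufficiently weak interaction.

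*Key words and phrases.* Coupling; Gibbs sampler; Image restoration; Truncated normal distribution; Wasserstein metric.

## 1. Introduction

To use a Markov chain as a sampler, one must decide how long to run it. On a continuous state space it is often easier to bring two copies of the chain close together than to make them meet, and closeness is enough to control the Wasserstein distance from stationarity. Gibbs (2004) developed this approach and applied it to Bayesian image restoration. Her main result, Theorem 3.1 of that paper, is an explicit convergence bound for grey-scale images. Huber (2007) and Jovanovski (2014) later obtained total variation bounds for the same model.

In this paper we give a simpler proof of her theorem. The original argument has four parts. A likelihood ratio comparison shows that the chain is monotone. Monotonicity reduces the problem to the all-black and all-white initial images. A separate calculation compares the means of truncated normal distributions. Finally, an interchange of sums shows that a weighted distance contracts. We replace the first three parts by one identity, equation (3.5), and the fourth by a maximum over pixels.

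The two estimates that we use are known, and our contribution is the argument for the first of them. That estimate says that the quantiles of a truncated normal distribution are 1-Lipschitz functions of its centre. The closest earlier work is Gerencsér and Ottolini (2020, Lemma 3.3), who state it for centres in $[0,1]$. They differentiate the quantile implicitly to get one inequality, then differentiate an auxiliary function and prove it concave to get the other. For an interface model, Caputo, Labbé and Lacoin (2020, Lemma 2.2) obtain analogous inequalities from likelihood ratio comparisons before and after a translation. Another route differentiates expectations with respect to the centre and reduces the question to a variance, as in Korzhenkova and Sepúlveda (2025, Section 6.2). That variance can be bounded by the inequality of Brascamp and Lieb (1976). Multivariate estimates of this kind are proved by Khudiakova, Maas and Pedrotti (2024).

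Our argument needs no differentiation, stochastic ordering, variance inequality or duality. It divides each tail of the distribution by the density at the cut point, a device familiar from the study of Mills' ratio. Doing this to both tails at once gives the two inequalities together. We have not seen this argument elsewhere.

The second estimate is a recursion for the expected discrepancy at each pixel. It is the usual row-sum form of the method of Dobrushin (1970); see Dyer, Goldberg and Jerrum (2009) for finite spin systems and Wang and Wu (2014) for Wasserstein bounds on general spaces. We prove it where it is needed, so no result from the literature is assumed.

Section 2 fixes notation. The complete proof of the main theorem is in Section 3. Section 4 treats binary images, and Section 5 records the consequence for coupling from the past. Statement numbers quoted from Gibbs (2004) are those of the preprint version.

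## 2. Convergence in the Wasserstein Metric

For probability measures $\mu,\nu$ on a space $\mathcal X$ with distance $d$, let

$$W(\mu,\nu)=\inf \mathbf E[d(X,Z)],$$

where $(X,Z)$ ranges over all pairs with $X\sim\mu$ and $Z\sim\nu$. Let $P$ be a Markov kernel with stationary distribution $\pi$. If two copies of the chain are run jointly from $X^0=x^0$ and $Z^0\sim\pi$, then $Z^T\sim\pi$ for every $T$, and so

$$W(P^T(x^0,\cdot),\pi)\le \mathbf E[d(X^T,Z^T)]. \tag{2.1}$$

The general criterion of Gibbs (2004, Theorem 2.1) follows at once. Suppose that $\mathcal X$ is bounded and that, for some $c\in(0,1)$, the copies satisfy

$$\mathbf E[d(X^{t+1},Z^{t+1})\mid X^t,Z^t]\le c\,d(X^t,Z^t)\quad\text{for all }t.$$

Taking expectations and iterating bounds (2.1) by $c^T\operatorname{diam}(\mathcal X)$, which is below $\epsilon$ once $T>\ln(\epsilon/\operatorname{diam}(\mathcal X))/\ln c$. This is her argument, and the work lies in establishing contraction for a given chain. Below we use only (2.1).

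## 3. Restoring a Grey-Scale Image

### 3.1. The Model and Algorithm

The pixels are the vertices $1,\dots,N$ of an arbitrary simple graph with at least one edge. Write $j\sim i$ when $i$ and $j$ are neighbors, let $n_i$ be the number of neighbors of $i$, and let $n_{\max}=\max_i n_i$. Given data $y\in\mathbf R^N$, a noise level $\sigma>0$ and a smoothing parameter $\gamma\ge0$, the posterior density on $[0,1]^N$ is

$$\pi(x)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_{i}(x_i-y_i)^2-\frac{\gamma^2}{2}\sum_{\langle i,j\rangle}(x_i-x_j)^2\Big\}, \tag{3.1}$$

where the second sum runs over the edges. Distances between images are measured, as in Gibbs (2004), by

$$d(x,z)=\sum_i n_i|x_i-z_i|.$$

(If a pixel has no neighbors this is only a pseudometric, which affects nothing below.)

For $a\in\mathbf R$, $v>0$ and $u\in(0,1)$, let $Q_v(a,u)\in(0,1)$ be the $u$-quantile of the $N(a,v)$ distribution conditioned to lie in $[0,1]$. Completing the square in (3.1) shows that the conditional distribution of pixel $i$ given the others is of this type, with variance parameter and centre

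$$v_i=(\sigma^{-2}+n_i\gamma^2)^{-1},\qquad a_i(x)=v_i\Big(\sigma^{-2}y_i+\gamma^2\sum_{j\sim i}x_j\Big). \tag{3.2}$$

An iteration of the random scan Gibbs sampler $P$ can therefore be carried out as follows. Draw a uniform pixel $I$ and an independent uniform $U\in(0,1)$, and replace $x_I$ by $Q_{v_I}(a_I(x),U)$. Resampling from a conditional distribution preserves $\pi$, so $\pi$ is stationary.

### 3.2. The Convergence Result

**Theorem 3.1** (Gibbs 2004). *For the sampler of Section 3.1, put*

$$\rho=\frac{n_{\max}\gamma^2}{\sigma^{-2}+n_{\max}\gamma^2},\qquad c=\frac{N-1}{N}+\frac{\rho}{N}.$$

*For every initial image $x^0$ and every integer $T\ge0$,*

$$W(P^T(x^0,\cdot),\pi)\le n_{\max}N\,c^T. \tag{3.3}$$

*In particular, for each $\epsilon>0$ this distance is less than $\epsilon$ whenever*

$$T>\frac{\ln\big(\epsilon/(n_{\max}N)\big)}{\ln c}. \tag{3.4}$$

The original statement prints $N-1/N$ for $(N-1)/N$, a misprint noted by Jovanovski (2014). The proof rests on one lemma.

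**Lemma 3.2.** *For all $a,a'\in\mathbf R$, $v>0$ and $u\in(0,1)$,*

$$|Q_v(a,u)-Q_v(a',u)|\le|a-a'|.$$

**Proof of Lemma 3.2:** Let $s=Q_v(a,u)$ and $p(x)=e^{-(x-a)^2/(2v)}$. The masses to the left and right of $s$ are in the ratio $u:(1-u)$. Dividing both by $p(s)$ gives

$$\frac{u}{1-u}=\frac{\int_0^{s}p(s-r)\,dr}{\int_0^{1-s}p(s+r)\,dr}=G(s,\,s-a),
\qquad
G(s,w)=\frac{\int_0^{s}e^{(rw-r^2/2)/v}\,dr}{\int_0^{1-s}e^{(-rw-r^2/2)/v}\,dr}. \tag{3.5}$$

Raising either $s$ or $w$ increases the numerator of $G$ and decreases its denominator, so $G$ is strictly increasing in each argument.

With $s'=Q_v(a',u)$, equation (3.5) gives $G(s,s-a)=G(s',s'-a')$. If $s=s'$ there is nothing to prove, so by symmetry suppose $s<s'$. The first argument of $G$ has gone up, so the second must have gone down: $s'-a'<s-a$. That is, $0<s'-s<a'-a$. $\square$

**Proof of Theorem 3.1:** Start two copies from $X^0=x^0$ and $Z^0\sim\pi$, and update both with the same pair $(I,U)$, drawn afresh at each iteration. Let $D_i^t=\mathbf E|X_i^t-Z_i^t|$.

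With probability $(N-1)/N$, pixel $i$ is left alone. Otherwise, by Lemma 3.2 and (3.2), its two new values differ by at most

$$|a_i(X^t)-a_i(Z^t)|\le v_i\gamma^2\sum_{j\sim i}|X_j^t-Z_j^t|.$$

Since $n_iv_i\gamma^2=n_i\gamma^2/(\sigma^{-2}+n_i\gamma^2)\le\rho$, we obtain

$$D_i^{t+1}\le\frac{N-1}{N}D_i^t+\frac{v_i\gamma^2}{N}\sum_{j\sim i}D_j^t\le c\,\max_j D_j^t. \tag{3.6}$$

Every $D_i^0$ is at most 1, so every $D_i^T$ is at most $c^T$. By (2.1),

$$W(P^T(x^0,\cdot),\pi)\le\sum_i n_iD_i^T\le n_{\max}N\,c^T.$$

As $0<c<1$, this is less than $\epsilon$ under (3.4). $\square$

Because $c\le e^{-(1-\rho)/N}$, it is enough to take $T>N(1+n_{\max}\gamma^2\sigma^2)\ln(n_{\max}N/\epsilon)$. The weights $n_i$ entered only in the last display, so the same proof gives $W\le c^T\sum_i w_i$ for the distance $\sum_i w_i|x_i-z_i|$ with any weights $w_i\ge0$.

## 4. Results for a Binary Image

Now let $N\ge2$, let each pixel have at most $n$ neighbors, where $n\ge1$, and consider

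$$\pi(x)\propto\exp\Big\{\beta\sum_{\langle i,j\rangle}x_ix_j+\sum_i h_ix_i\Big\},\qquad x\in\{-1,+1\}^N, \tag{4.1}$$

with $\beta\ge0$. Let $d$ count the pixels at which two images differ, and put

$$k=2\cosh\big(2\min_i|h_i|\big),\qquad \theta=\frac{e^{2n\beta}-e^{-2n\beta}}{k+e^{2n\beta}+e^{-2n\beta}}.$$

**Theorem 4.1.** *Suppose $n\theta<1$. After $T$ iterations of the random scan Gibbs sampler for (4.1), from any initial image, the Wasserstein and total variation distances from $\pi$ are both at most*

$$N\Big(1-\frac{1-n\theta}{N}\Big)^T.$$

**Proof:** An update sets pixel $i$ to $+1$ when $U\le p_i(x)$, and to $-1$ otherwise, where

$$p_i(x)=\tfrac12+\tfrac12\tanh\Big(h_i+\beta\sum_{j\sim i}x_j\Big).$$

Any two values of $p_i$ differ by at most

$$\tfrac12\big[\tanh(h_i+n\beta)-\tanh(h_i-n\beta)\big]=\frac{\sinh 2n\beta}{\cosh 2h_i+\cosh 2n\beta}\le\theta,$$

and they are equal if the neighbors of $i$ agree. Hence $|p_i(x)-p_i(z)|\le\theta\sum_{j\sim i}\mathbf 1\{x_j\ne z_j\}$.

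Couple the chains as before. When pixel $i$ is updated, its new values differ with conditional probability $|p_i(X^t)-p_i(Z^t)|$. Thus $D_i^t=\Pr(X_i^t\ne Z_i^t)$ satisfies (3.6) with $\theta$ in place of $v_i\gamma^2$ and $1-(1-n\theta)/N$ in place of $c$. The result follows, since both distances are at most $\sum_iD_i^T$. $\square$

The three cases in Theorem 4.1 and Corollary 4.1 of Gibbs (2004) are:

1. the Ising prior, with $h_i=0$;
2. pixels flipped with probability $\alpha$, with $h_i=\frac12y_i\ln\{(1-\alpha)/\alpha\}$ and $y_i=\pm1$;
3. additive $N(0,\sigma^2)$ noise, with $h_i=y_i/\sigma^2$.

In each case her bound is $N(1-f(\beta)/N)^T$, where

$$f(\beta)=\frac{k-ne^{2n\beta}+(n+2)e^{-2n\beta}}{k+e^{2n\beta}+e^{-2n\beta}}=1-(n+1)\theta,$$

and her range of $\beta$ is the one on which $f(\beta)\ge0$. Since $1-n\theta\ge f(\beta)$, Theorem 4.1 implies these bounds. The proof is unchanged if the sign of the interaction in (4.1) is reversed.

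## 5. Application to Perfect Simulation

Coupling from the past (Propp and Wilson 1996), and its approximate form for continuous states (Møller 1999), make use of monotone updates. We did not need monotonicity in Section 3, but it comes with the proof of Lemma 3.2. The last line of that proof shows that a strictly larger quantile requires a strictly larger centre, so $Q_v(a,u)$ is nondecreasing in $a$. By (3.2), the grey-scale update preserves the pixelwise order.

Start copies of the grey-scale chain from all images at time $-T$, using the same pairs $(I,U)$. They remain between the copies started from $(0,\dots,0)$ and $(1,\dots,1)$. The recursion (3.6) holds for any two initial images, so at time 0 the expected distance between these two extreme copies is at most $n_{\max}Nc^T$. By Markov's inequality, all the copies are then within distance $\epsilon$ of one another with probability at least $1-n_{\max}Nc^T/\epsilon$.
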